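# MINIMAX INEQUALITIES WITH COMPACTNESS DIVIDED BETWEEN THE TWO SPACES

Claude

*Autonomous unpublished manuscript*

49J35, 54C35, 03E35

We determine the compactness needed in Sion's minimax theorem when one of the two convex (or G-convex) sets is a Lindelöf Σ-space, for instance separable metrisable or σ-compact. The theorem holds for such a pair if and only if, in at least one of the two sets, every decreasing sequence of nonempty closed convex subsets has a common point. For separately continuous functions, with one set countably compact and the other merely Lindelöf, the theorem is false under the Continuum Hypothesis and true under the Proper Forcing Axiom. If all finite powers of the second set are required to be Lindelöf, this last statement is independent of ZFC. We also obtain three-function inequalities and an application to systems of inequalities.

## 1. INTRODUCTION AND PRELIMINARIES

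Most topological minimax theorems descend from the following result of Sion [16].

**THEOREM 1.** *Let $X$ and $Y$ be convex subsets of topological vector spaces, one of them compact. Let $f:X\times Y\to\mathbb R$ be upper semicontinuous and quasiconcave on $X$, and lower semicontinuous and quasiconvex on $Y$. Then*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)=\sup_{x\in X}\inf_{y\in Y}f(x,y).\tag{1}$$

Fan [4] and Liu [9] proved versions with two functions, Granas and Liu [5] with three, and Park [14] passed to G-convex spaces. Balaj [2] combined these extensions. In [2, Theorem 5] both spaces are compact, while in [2, Theorem 7] one is compact and the other paracompact. In all these results, and in the recent ones for geodesic spaces [8, 19], one space supplies all the compactness: every family of its closed convex subsets with the finite intersection property has a common point.

A space is compact exactly when it is both countably compact and Lindelöf. We ask whether these two properties can be given to different players and, more generally, for which pairs $(X,Y)$ Sion's theorem is true. Our answers are as follows.

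* If one of the spaces is a Lindelöf Σ-space, it suffices that the other be countably compact. More precisely, Sion's theorem then fails only when both spaces contain a decreasing sequence of nonempty closed convex sets with empty intersection (Theorem 6). Thus the game of naming the larger integer is the only obstruction.
* There is a corresponding three-function inequality when the largest function is semicontinuous in each variable (Theorem 5). Fan's two-function inequality in its original form fails for a countably compact $X$ and a separable metrisable $Y$ (Example 7).
* If $X$ is countably compact, $Y$ is only Lindelöf and $f$ is separately continuous, then (1) follows from the Proper Forcing Axiom (PFA). Martin's axiom $\mathrm{MA}(\omega_1)$ suffices when all finite powers of $Y$ are Lindelöf. Under the Continuum Hypothesis (CH) both statements fail, even for a function affine in each variable (Theorems 9 and 10).

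The main tool is Theorem 4, which involves no convexity. It is a one-sided form of the compactness theorems of Grothendieck [6] and Orihuela [12], which yield it for separately continuous functions and countably compact $X$. Their method, the interchange of double limits, is not available for semicontinuous functions.

We use several other earlier ideas. Maximal families of closed sets are a standard way to prove that a countably compact space is compact; compare [3, 13]. The connection between minimax equalities and weak compactness was studied by Simons [15]. Theorem 9 depends on results of Arkhangel'skii [1] and of Okunev and Reznichenko [11], and Theorem 10 adapts the method of Hajnal and Juhász [7] to convex sets. A related question on weak* sequentially closed convex sets in dual Banach spaces is also known to depend on additional axioms; see [10] and its references.

We now fix terminology. The underlying spaces and index sets are nonempty, and topological vector spaces are Hausdorff. We write $\langle D\rangle$ for the family of nonempty finite subsets of $D$, and $\Delta_A$ for the simplex of probability vectors on $A\in\langle D\rangle$.

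A *G-convex space* $(X,D;\Gamma)$ is given by a topological space $X$, a set $D$ and, for each $A\in\langle D\rangle$, a set $\Gamma(A)\subset X$ and a continuous map $\Phi_A:\Delta_A\to X$ such that $\Phi_A(\Delta_J)\subset\Gamma(J)$ for all $J\in\langle A\rangle$. We write $(X\supset D;\Gamma)$ if $D\subset X$, and $(X;\Gamma)$ if $D=X$. In these cases $C\subset X$ is *G-convex* if $\Gamma(A)\subset C$ for all $A\in\langle C\cap D\rangle$. A function $\varphi$ on $X$ is *G-quasiconcave* if all the sets $\{\varphi\geqslant t\}$ are G-convex, and *G-quasiconvex* if $-\varphi$ is G-quasiconcave. For a convex set with $\Gamma(A)=\operatorname{co}A$ these are the usual notions.

Let $(X,D_1;\Gamma_1)$ and $(Y,D_2;\Gamma_2)$ be G-convex spaces, with maps $\Phi_A$ and $\Psi_B$ respectively. We call
$$f:D_1\times Y\to\overline{\mathbb R},\qquad g:X\times Y\to\overline{\mathbb R},\qquad h:X\times D_2\to\overline{\mathbb R}$$
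an *admissible triple* if:

(i) $g(x,y)\geqslant\min_{u\in A}f(u,y)$ for all $A\in\langle D_1\rangle$, $x\in\Gamma_1(A)$ and $y\in Y$;

(ii) $g(x,y)\leqslant\max_{v\in B}h(x,v)$ for all $B\in\langle D_2\rangle$, $y\in\Gamma_2(B)$ and $x\in X$;

(iii) if $f(u,y)>\lambda\in\mathbb R$, there is $u'\in D_1$ with $f(u',\cdot)>\lambda$ on a neighbourhood of $y$;

(iv) $h$ is upper semicontinuous on $X$.

These are the hypotheses on the functions in [2, Theorem 5], except that (iv) asks for ordinary rather than transfer semicontinuity. When $D_1=X$ and $D_2=Y$, a *Sion function* is a real function $f$ which is upper semicontinuous and G-quasiconcave on $X$, and lower semicontinuous and G-quasiconvex on $Y$. The triple $(f,f,f)$ is then admissible.

A space is *countably compact* if every sequence in it has a cluster point. We say that $(X;\Gamma)$ has the *Šmulian property* (after [17]) if every decreasing sequence of nonempty closed G-convex subsets has nonempty intersection. Countable compactness implies this property.

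A space $D$ is a *Lindelöf Σ-space* if it has a cover $\mathcal K$ by compact sets and a countable family $\mathcal N$ of subsets such that, whenever $K\in\mathcal K$ and $U\supset K$ is open, $K\subset N\subset U$ for some $N\in\mathcal N$. Such spaces are Lindelöf. They include all separable metrisable spaces, all σ-compact spaces and, by [18], the weakly closed subsets of weakly compactly generated Banach spaces with their weak topology. Finally, $C_p(D)$ is the space of continuous real functions on $D$ with the topology of pointwise convergence.

## 2. MAIN RESULTS

We begin with two auxiliary results. The first is known and is needed only for Theorem 9.

**LEMMA 2.** *Let $E$ be a Tychonoff Lindelöf space. Assume either that PFA holds, or that $\mathrm{MA}(\omega_1)$ holds and all finite powers of $E$ are Lindelöf. Then every separable compact subspace of $C_p(E)$ is metrisable.*

Indeed, by [11], $\mathrm{MA}(\omega_1)$ implies that such a subspace is metrisable provided that it has countable tightness. Countable tightness follows from PFA by a theorem of Arkhangel'skii [1, Chapter IV], and from the Lindelöf property of the finite powers by the Arkhangel'skii–Pytkeev theorem [1, Chapter II]. Recall also that PFA implies $\mathrm{MA}(\omega_1)$.

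The second is the argument of [2, Theorem 5], carried out on simplices.

**LEMMA 3.** *Let $(f,g,h)$ be admissible, $\lambda\in\mathbb R$ and $D_0\subset D_1$. Suppose that the sets $U(u)=\operatorname{int}\{y:f(u,y)>\lambda\}$, $u\in D_0$, cover $Y$. Then for each $B\in\langle D_2\rangle$ there are $A\in\langle D_0\rangle$ and $x\in\Phi_A(\Delta_A)$ such that $h(x,v)\geqslant\lambda$ for all $v\in B$.*

By (iii), the covering assumption holds with $D_0=D_1$ whenever $\lambda<\inf_y\sup_u f(u,y)$.

PROOF: Choose $A\in\langle D_0\rangle$ such that the sets $\Psi_B^{-1}(U(u))$, $u\in A$, cover $\Delta_B$. Let $p:\Delta_B\to\Delta_A$ be a partition of unity subordinate to this cover, and put $x(s)=\Phi_A(p(s))$. By (i) and (ii),
$$\lambda<\min_{u\in\operatorname{supp}p(s)}f(u,\Psi_B(s))\leqslant g(x(s),\Psi_B(s))\leqslant\max_{v\in\operatorname{supp}s}h(x(s),v).$$
Hence the closed sets $\{s\in\Delta_B:h(x(s),v)\geqslant\lambda\}$, $v\in B$, have a common point by the Knaster–Kuratowski–Mazurkiewicz lemma. ∎

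The passage from finite sets $B$ to the whole of $D_2$ is where compactness of $X$ is normally used. The next theorem replaces it by a condition on sequences.

**THEOREM 4.** *Let $X$ be a set, $D$ a Lindelöf Σ-space, and let $h:X\times D\to\overline{\mathbb R}$ be lower semicontinuous on $D$. Suppose that*

(S) *for every sequence $(x_n)$ in $X$ there is $x\in X$ with $h(x,v)\geqslant\liminf_n h(x_n,v)$ for all $v\in D$.*

*Then there is $x_0\in X$ such that*
$$\inf_{v\in D}h(x_0,v)=\inf_{B\in\langle D\rangle}\ \sup_{x\in X}\ \min_{v\in B}h(x,v).$$

PROOF: Denote the right-hand side by $\beta$. Since $\inf_v h(x,v)\leqslant\beta$ for every $x$, we may assume that $\beta>-\infty$. A point $x$ as in (S) will be called a *majorant* of $(x_n)$.

*Step 1.* Let $\mathcal C$ consist of $X$ and all intersections of sets $\{h(\cdot,v)\geqslant t\}$ with $v\in D$, $t\in\mathbb R$. A member of $\mathcal C$ which contains a tail of a sequence contains all its majorants. Hence every decreasing sequence of nonempty members of $\mathcal C$ has nonempty intersection.

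The sets $\{h(\cdot,v)\geqslant t\}$ with $v\in D$ and $t<\beta$ have the finite intersection property. Extend them to a family $\mathcal F\subset\mathcal C$ which is maximal with this property. Then $\mathcal F$ is closed under finite intersections, and each member of $\mathcal C\setminus\mathcal F$ misses some member of $\mathcal F$. A countable intersection of members of $\mathcal F$ meets every member of $\mathcal F$, by the preceding paragraph. Therefore $\mathcal F$ is closed under countable intersections.

We say that a property holds *almost everywhere* if it holds throughout some member of $\mathcal F$. Suppose that $\varphi:X\to\overline{\mathbb R}$ and $\{\varphi\geqslant t\}\in\mathcal C$ for all real $t$. For each rational $t$, either $\varphi\geqslant t$ almost everywhere or $\varphi<t$ almost everywhere. So $\varphi$ is constant almost everywhere.

For $N\subset D$ and a finite, possibly empty, set $S\subset X$, put
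$$\varphi_{N,S}(z)=\inf_{v\in N}\ \max_{x\in S\cup\{z\}}h(x,v).$$
The set $\{\varphi_{N,S}\geqslant t\}$ is the intersection of the sets $\{h(\cdot,v)\geqslant t\}$ over those $v\in N$ for which $h(x,v)<t$ for all $x\in S$. Thus $\varphi_{N,S}$ is almost everywhere equal to a constant, which we call $m(N,S)$. Write $m(N)=m(N,\emptyset)$.

It suffices to prove that $m(D)\geqslant\beta$. Suppose instead that $m(D)<\mu<\beta$.

*Step 2. There is a compact set $K\subset D$ with $m(K)\leqslant\mu$.*

Take $\mathcal K$ and $\mathcal N$ as in the definition of a Lindelöf Σ-space, and let $W$ be the union of those $N\in\mathcal N$ with $m(N)\geqslant\mu$. Since $\mathcal N$ is countable, $h(z,\cdot)\geqslant\mu$ on $W$ for almost every $z$. Hence $W\neq D$, and some $K\in\mathcal K$ is not contained in $W$.

Every $N\in\mathcal N$ containing $K$ has $m(N)<\mu$. So for almost every $z$ we have $\inf_N h(z,\cdot)<\mu$ for all these $N$. For such a $z$, the open set $\{h(z,\cdot)>\mu\}$ contains none of these $N$, and therefore does not contain $K$. This gives $m(K)\leqslant\mu$.

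*Step 3.* For a relatively closed set $L\subset K$ and $S\subset X$, put
$$L(S)=\{v\in L:h(x,v)\leqslant\mu\text{ for all }x\in S\}.$$
This set is again closed in $K$. Call $L$ *heavy* if $L(\{z\})\neq\emptyset$ for almost every $z$. Heavy sets are nonempty. By compactness, the intersection of a decreasing sequence of heavy sets is heavy. Since lower semicontinuous functions attain their minima on compact sets, for finite $S$ we have
$$L(S)\text{ is heavy}\iff m(L,S)\leqslant\mu .$$
In particular, $K$ is heavy. We prove the following by induction on $k\geqslant1$.

$(\mathrm P_k)$ *For each heavy $L$ there is $F\in\mathcal F$ such that $L(S)$ is heavy whenever $S\subset F$ and $|S|\leqslant k$.*

Suppose that $(\mathrm P_k)$ fails for $L$. Since $\mathcal F$ is closed under countable intersections, there is $\nu>\mu$ such that
$$\text{every }F\in\mathcal F\text{ contains a set }S\text{ with }|S|\leqslant k\text{ and }m(L,S)>\nu.\tag{2}$$
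Such an $S$ is nonempty, because $m(L)\leqslant\mu$.

Let $k=1$. Choose $F_0\in\mathcal F$ such that $L(\{z\})\neq\emptyset$ for all $z\in F_0$. By (2) we can choose successively $x_n\in F_0$ with
$$m(L,\{x_n\})>\nu\quad\text{and}\quad\varphi_{L,\{x_i\}}(x_n)>\nu\ \text{ for }i<n,$$
since the conditions of the second kind hold almost everywhere. A majorant $x$ of $(x_n)$ lies in $F_0$, so $h(x,v)\leqslant\mu$ for some $v\in L$. Then $h(x_n,v)<\nu$ for infinitely many $n$. Two such indices $i<n$ give $\varphi_{L,\{x_i\}}(x_n)<\nu$, a contradiction.

Let $k\geqslant2$ and assume $(\mathrm P_{k-1})$. Put $L_0=L$ and $F_0=X$. Given a heavy set $L_{n-1}$, choose $F_n\subset F_{n-1}$ in $\mathcal F$ as in $(\mathrm P_{k-1})$ for $L_{n-1}$. Choose $S_n\subset F_n$ as in (2) and a point $x_n\in S_n$, and put
$$L_n=L_{n-1}(S_n\setminus\{x_n\}).$$
This set is heavy, so the construction continues.

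Let $x$ be a majorant of $(x_n)$. It lies in every $F_n$, so all the sets $L_{n-1}(\{x\})$ are heavy. Their intersection $L_\infty$ is therefore heavy. Hence there is $z\in X$ such that
$$L_\infty(\{z\})\neq\emptyset\quad\text{and}\quad\varphi_{L,S_n}(z)>\nu\ \text{ for all }n.$$
Take $v\in L_\infty(\{z\})$. As $h(x,v)\leqslant\mu$, we have $h(x_n,v)<\nu$ for some $n$. Moreover $h(\cdot,v)\leqslant\mu$ at $z$ and on $S_n\setminus\{x_n\}$. Thus $\varphi_{L,S_n}(z)<\nu$, a contradiction. This proves $(\mathrm P_k)$.

*Step 4.* Apply $(\mathrm P_k)$ to $K$ for every $k$ and intersect the resulting members of $\mathcal F$. We obtain $F\in\mathcal F$ such that $K(S)\neq\emptyset$ for all finite $S\subset F$. By compactness there is $v\in K(F)$. For $\mu<t<\beta$, the set $\{h(\cdot,v)\geqslant t\}$ belongs to $\mathcal F$ and misses $F$, which is impossible. ∎

REMARK 1. Let $h$ be upper semicontinuous on $X$. Then (S) holds in each of the following cases:

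(a) $X$ is countably compact;

(b) $(X;\Gamma)$ has the Šmulian property and $h$ is G-quasiconcave on $X$.

In case (a), take for $x$ a cluster point of $(x_n)$. In case (b), take a point common to the smallest closed G-convex sets containing the tails of $(x_n)$. If $t<\liminf_n h(x_n,v)$, the set $\{h(\cdot,v)\geqslant t\}$ contains a tail, and hence contains $x$.

We can now state a three-function inequality in which neither space is assumed compact.

**THEOREM 5.** *Let $(f,g,h)$ be an admissible triple. Suppose that $h$ satisfies* (S), *as it does when $X$ is countably compact. Suppose also that $D_2$ carries a Lindelöf Σ topology for which $h$ is lower semicontinuous on $D_2$. Then*
$$\inf_{y\in Y}\sup_{u\in D_1}f(u,y)\leqslant\max_{x\in X}\inf_{v\in D_2}h(x,v).$$

PROOF: By Theorem 4 the maximum exists and equals $\inf_B\sup_x\min_{v\in B}h(x,v)$. By Lemma 3 this number is at least $\lambda$ for every real $\lambda<\inf_y\sup_u f(u,y)$. ∎

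For one function we obtain a necessary and sufficient condition.

**THEOREM 6.** *Let $(X;\Gamma_1)$ and $(Y;\Gamma_2)$ be G-convex spaces, one of which is a Lindelöf Σ-space. The following assertions are equivalent:*

(a) *every Sion function on $X\times Y$ satisfies* (1);

(b) *at least one of $X$ and $Y$ has the Šmulian property.*

PROOF: If $f$ is a Sion function on $X\times Y$, then $\tilde f(y,x)=-f(x,y)$ is one on $Y\times X$. So we may assume that $Y$ is the Lindelöf Σ-space.

Assume (b) and let $f$ be a Sion function. Only the inequality $\leqslant$ in (1) needs proof. If $X$ has the Šmulian property, it follows from Remark 1 and Theorem 5.

Suppose that $Y$ has the Šmulian property, and let $\lambda>\sup_x\inf_y f(x,y)$. By Lemma 3 applied to $\tilde f$, the closed G-convex sets $\{y:f(x,y)\leqslant\lambda\}$, $x\in X$, have the finite intersection property. By the Šmulian property, any countably many of them have a common point. Since $Y$ is Lindelöf, all of them do. Thus $\inf_y\sup_x f(x,y)\leqslant\lambda$.

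Assume now that (b) fails. There are sequences $X=C_0\supset C_1\supset\cdots$ and $Y=E_0\supset E_1\supset\cdots$ of nonempty closed G-convex sets, each with empty intersection. The functions
$$a(x)=\max\{n:x\in C_n\},\qquad b(y)=\max\{n:y\in E_n\}$$
are unbounded, upper semicontinuous and G-quasiconcave. Hence $f(x,y)=\arctan(a(x)-b(y))$ is a Sion function, and for it the two sides of (1) are $\pi/2$ and $-\pi/2$. ∎

REMARK 2. The Lindelöf Σ assumption cannot be replaced by paracompactness, the assumption made in [2, Theorem 7]. Let $X$ be the set of points of $[0,1]^{\omega_1}$ with countable support, let $Y$ be the set of probability vectors in $\ell^1(\omega_1)$, and let $f(x,y)=\sum_\alpha x(\alpha)y(\alpha)$. Then $X$ is countably compact, $Y$ is metrisable, and the two sides of (1) are $1$ and $0$.

This $X$ also shows that the Šmulian property is weaker than the intersection property for arbitrary families. The closed convex sets $\{x:x(\alpha)=1\}$ have the finite intersection property but no common point.

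Lower semicontinuity of $h$ on $D_2$ is not required in the compact theorems of [2, 4]. It cannot be omitted from Theorem 5.

**EXAMPLE 7.** *There are a countably compact convex set $X$, a separable metrisable convex set $Y$, and functions $f\leqslant g$ on $X\times Y$ with the following properties. The function $f$ is quasiconcave on $X$ and continuous on $Y$, the function $g$ is continuous on $X$ and affine in each variable, and*
$$\inf_y\sup_x f(x,y)=1,\qquad\sup_x\inf_y g(x,y)=0.$$

PROOF: Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $M$ be the compact convex set of finitely additive probability measures on all subsets of $\mathbb N$, with the topology of setwise convergence. Put
$$X=\Big\{x\in M:\inf_{A\in\mathcal U}x(A)=0\Big\},\qquad Y=\operatorname{co}\{1_A:A\in\mathcal U\}\subset[0,1]^{\mathbb N}.$$
Let $g(x,y)=\int y\,dx$. Let $f(x,y)=g(x,y)$ if $x$ is concentrated on a finite set, and $f(x,y)=0$ otherwise. Every $y\in Y$ takes the value $1$ at some $n$, and the point mass at $n$ lies in $X$. All the assertions are now immediate, except the countable compactness of $X$.

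Let $(x_n)$ be a sequence in $X$. Choose increasing sets $E_n\notin\mathcal U$ with $x_n(E_n)>1-1/n$. Along a subsequence, $x_n(E_k)$ converges for each $k$ to some $a_k$, and $a_k\uparrow a$. From this subsequence choose $n_1<n_2<\cdots$ with $x_{n_j}(E_{n_{j-1}})<a+1/j$ for $j\geqslant2$. The sets $G_j=E_{n_j}\setminus E_{n_{j-1}}$ are disjoint, and $\liminf_j x_{n_j}(G_j)\geqslant1-a$.

For one of the two parities of $j$, the union $G$ of the corresponding $G_j$ is not in $\mathcal U$. Let $x\in M$ be a cluster point of the $x_{n_j}$ with $j$ of that parity. Then $E_k\cup G\notin\mathcal U$ and $x(E_k\cup G)\geqslant a_k+1-a$ for every $k$. The last expression tends to $1$, so $x\in X$. ∎

We turn to arbitrary Lindelöf spaces. First we extend Lemma 2 to countably compact sets.

**LEMMA 8.** *Let $D$ be a Tychonoff Lindelöf space. Assume either that PFA holds, or that $\mathrm{MA}(\omega_1)$ holds and all finite powers of $D$ are Lindelöf. Then every separable countably compact subspace $Z$ of $C_p(D)$ is compact.*

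PROOF: The set $Z$ is pointwise bounded, so its closure $\overline Z$ in $\mathbb R^D$ is compact. Let $T$ be a countable dense subset of $Z$. We claim that
$$\text{if }w\in\overline Z,\ S\subset D\text{ and }|S|\leqslant\omega_1,\text{ then }w|_S=z|_S\text{ for some }z\in Z.\tag{3}$$
The sets $\{t\in T:|t(v)-w(v)|<1/n\text{ for all }v\in B\}$, with $B\subset S$ finite and $n\geqslant1$, form a filter base of cardinality at most $\omega_1$. If one of them is finite, they have a common point, which serves as $z$. Otherwise $\mathrm{MA}(\omega_1)$ gives an infinite subset of $T$ contained in each of them up to finitely many points. Enumerated as a sequence, this subset converges to $w$ on $S$, and any of its cluster points in $Z$ serves as $z$. This proves (3).

Let $|S|\leqslant\omega_1$ and let $E$ be the closure of $S$. Given $w\in\overline Z$, take $z$ as in (3). For $v\in E$, take $z'$ as in (3) for $S\cup\{v\}$. The continuous functions $z$ and $z'$ agree on $S$, so $z(v)=z'(v)=w(v)$. Hence $Z|_E=\overline Z|_E$, and this is a separable compact subspace of $C_p(E)$. By Lemma 2 it is metrisable. The evaluations at points of $S$ separate its points, so countably many of them already do.

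Suppose that no countable subset of $D$ separates the points of $Z$. We can then choose $v_\alpha\in D$ and $z_\alpha,z'_\alpha\in Z$, for $\alpha<\omega_1$, such that $z_\alpha$ and $z'_\alpha$ agree at all $v_\beta$ with $\beta<\alpha$ and differ at $v_\alpha$. The set $S=\{v_\alpha:\alpha<\omega_1\}$ contradicts the preceding paragraph.

So some countable set $S_0$ separates the points of $Z$. For $w\in\overline Z$, the element of $Z$ given by (3) for $S_0\cup\{v\}$ does not depend on $v\in D$, and therefore equals $w$. Thus $Z=\overline Z$. ∎

**THEOREM 9.** *Let $(f,g,h)$ be an admissible triple, with $X$ countably compact and $Y$ Lindelöf. Suppose that $D_2$ is a Tychonoff Lindelöf space and that $h$ is real-valued and separately continuous. Assume either that PFA holds, or that $\mathrm{MA}(\omega_1)$ holds and all finite powers of $D_2$ are Lindelöf. Then*
$$\inf_{y\in Y}\sup_{u\in D_1}f(u,y)\leqslant\sup_{x\in X}\inf_{v\in D_2}h(x,v).$$

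PROOF: Let $\lambda<\inf_y\sup_u f(u,y)$ be real. Since $Y$ is Lindelöf, the covering assumption of Lemma 3 holds for some countable $D_0\subset D_1$. Let $X_0$ be the closure of the union of the sets $\Phi_A(\Delta_A)$, $A\in\langle D_0\rangle$. It is separable and countably compact, and so is its continuous image
$$Z=\{h(x,\cdot):x\in X_0\}\subset C_p(D_2).$$
By Lemma 8, $Z$ is compact. By Lemma 3, the closed sets $\{z\in Z:z(v)\geqslant\lambda\}$, $v\in D_2$, have the finite intersection property. Hence $h(x,\cdot)\geqslant\lambda$ for some $x\in X_0$. ∎

The next result shows that the additional axioms cannot be removed.

**THEOREM 10.** *Assume CH. There are convex subsets $X,Y$ of locally convex spaces and a function $f:X\times Y\to[0,1]$, affine and continuous in each variable, such that $X$ is countably compact, all finite powers of $Y$ are Lindelöf, and*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)=1,\qquad\sup_{x\in X}\inf_{y\in Y}f(x,y)=0.$$

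PROOF: Let $I=[\omega,\omega_1)$. A *block sequence* is a sequence of finitely supported probability vectors on $\omega_1$ with pairwise disjoint supports. By CH we can list all block sequences, with repetitions allowed, as $(p^\gamma_n)_{n<\omega}$, $\gamma\in I$, so that $\operatorname{supp}p^\gamma_n\subset\gamma$ for all $n$. Choose also finite sets $s_\alpha\subset\alpha$, $\alpha\in I$, so that every finite subset of $\omega_1$ equals $s_\alpha$ for some $\alpha>\omega$.

A *pattern* is an eventually constant sequence $(J_1,J_2,\dots)$ of nonempty relatively open subintervals of $[0,1]$ with rational endpoints. There are countably many patterns. A function $c$ *fits* this pattern on a finite set of ordinals $\eta_1<\dots<\eta_k$ if $c(\eta_i)\in J_i$ for all $i\leqslant k$.

*Step 1.* We construct a matrix $a:\omega_1\times I\to[0,1]$, with columns $c_\beta=a(\cdot,\beta)$, and infinite sets $N_\gamma\subset\omega$, $\gamma\in I$, such that:

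(a) $c_\alpha$ vanishes on $s_\alpha$;

(b) for $\beta\leqslant\gamma$ in $I$, $\ \sum_\xi p^\gamma_n(\xi)a(\xi,\beta)\to a(\gamma,\beta)$ as $n\to\infty$ in $N_\gamma$;

(c) for $\gamma<\beta_1<\dots<\beta_m$ in $I$ and patterns $\pi_1,\dots,\pi_m$, there are infinitely many $n\in N_\gamma$ such that each $c_{\beta_j}$ fits $\pi_j$ on $\operatorname{supp}p^\gamma_n$.

At stage $\alpha\in I$, suppose that the entries with both indices below $\alpha$ and the sets $N_\gamma$, $\gamma<\alpha$, have been defined. We first choose $c_\alpha|_\alpha\in[0,1]^\alpha$.

Consider an instance of (c) with $\beta_m=\alpha$. The set $N$ of those $n\in N_\gamma$ which work for $\beta_1,\dots,\beta_{m-1}$ is infinite by induction. For each $l$, the functions which fit $\pi_m$ on $\operatorname{supp}p^\gamma_n$ for some $n\in N$ with $n>l$ form an open subset of $[0,1]^\alpha$. It is dense because the supports are disjoint. There are countably many instances, so Baire's theorem gives a function satisfying all of them. Changing its values on $s_\alpha$ to $0$ affects only finitely many $n$ in each instance. This defines $c_\alpha|_\alpha$.

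Since $[0,1]^{[\omega,\alpha]}$ is compact and metrisable, we can then choose $N_\alpha$ and the entries $a(\alpha,\beta)$, $\omega\leqslant\beta\leqslant\alpha$, so that (b) holds for $\gamma=\alpha$. This completes stage $\alpha$.

*Step 2.* For $p\in\ell^1(\omega_1)$ define $x_p\in\mathbb R^I$ by $x_p(\beta)=\sum_\xi p(\xi)a(\xi,\beta)$. Put
$$X=\{x_p:p\text{ a probability vector}\}\subset\mathbb R^I,\qquad Y_0=\{c_\beta:\omega<\beta<\omega_1\},\qquad Y=\operatorname{co}Y_0\subset\mathbb R^{\omega_1},$$
with the product topologies. For $x=x_p\in X$ and a finite convex combination $y=\sum_\beta q_\beta c_\beta\in Y$, let
$$f(x,y)=\sum_\beta q_\beta\,x(\beta)=\sum_\xi p(\xi)\,y(\xi).$$
The two formulas show that $f$ is well defined, and that it is affine and continuous in each variable.

By (a), $\inf_y f(x,y)=0$ for every $x\in X$. By (c), with $\gamma=\omega$ and constant patterns $(1-\varepsilon,1]$, we have $\sup_x f(x,y)=1$ for every $y\in Y$.

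*Step 3. $X$ is countably compact.*

Let $\delta_\gamma$ be the unit vector at $\gamma\in I$. Then $x_{\delta_\gamma}$ is a cluster point of $(x_{p^\gamma_n})_n$. Indeed, (b) deals with the coordinates $\beta\leqslant\gamma$. Any finitely many coordinates $\beta>\gamma$ are dealt with by (c), using constant patterns given by short intervals around $a(\gamma,\beta)$.

Now let $(p_n)$ be any sequence of probability vectors. After passing to a subsequence, $p_n$ converges pointwise to some $u\geqslant0$ with $\|u\|_1=1-\theta$, where $\theta\in[0,1]$. The vectors $\min(p_n,u)$ converge to $u$ in norm. The nonnegative remainders $p_n-\min(p_n,u)$ tend to $0$ pointwise, and their norms tend to $\theta$. So, after passing to a further subsequence,
$$\|p_n-u-\theta p^\gamma_n\|_1\to0$$
for some block sequence $(p^\gamma_n)$. Hence $x_{u+\theta\delta_\gamma}\in X$ is a cluster point of $(x_{p_n})$.

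*Step 4. All finite powers of $Y$ are Lindelöf.*

Each of them is a countable union of continuous images of products of some $Y_0^m$ with a compact space. So it suffices to treat $Y_0^m$.

Suppose that $Y_0^m$ is not Lindelöf. Then there are points $z_i=(c_{\beta(i,1)},\dots,c_{\beta(i,m)})$ and basic open sets $U_i\ni z_i$, for $i<\omega_1$, such that $z_j\notin U_i$ whenever $i<j$. Here $U_i$ prescribes a rational interval for each of the $m$ columns at each element of a finite set of rows $r_i\subset\omega_1$. By the Δ-system lemma and thinning out, we may assume that:

* $r_i=r\cup t_i$, where the $t_i$ have equal size and are disjoint from $r$ and from each other;
* the intervals prescribed on $r$, and those prescribed at the $k$th element of $t_i$ for each $k$, do not depend on $i$;
* for each $l\leqslant m$, the map $i\mapsto\beta(i,l)$ is either constant or one-to-one.

The $t_i$ are nonempty, since otherwise $z_1\in U_1=U_0$. So $t_n=\operatorname{supp}p^\gamma_n$ for some $\gamma\in I$ and all $n<\omega$. Choose $j\geqslant\omega$ such that $\beta(j,l)>\gamma$ for every nonconstant coordinate $l$.

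By (c) there is $n<\omega$ such that all these columns $c_{\beta(j,l)}$ satisfy on $t_n$ the conditions defining $U_n$. If the same column occurs for several $l$, we use the intersections of the prescribed intervals, which are nonempty because $z_j\in U_j$. The constant coordinates satisfy the conditions on $t_n$ because $z_n\in U_n$. All coordinates satisfy the conditions on $r$ because $z_j\in U_j$. Thus $z_j\in U_n$, a contradiction. ∎

**COROLLARY 11.** *Consider the following statement.*

(M) *If $X$ and $Y$ are convex subsets of topological vector spaces, $X$ is countably compact and $Y$ is Lindelöf, then every separately continuous Sion function on $X\times Y$ satisfies* (1).

*Let* (M′) *be the same statement restricted to sets $Y$ all of whose finite powers are Lindelöf. Under CH both statements are false. PFA implies* (M), *and $\mathrm{MA}(\omega_1)$ implies* (M′). *Consequently* (M′) *is independent of ZFC if ZFC is consistent, and* (M) *is independent of ZFC if ZFC + PFA is consistent.*

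PROOF: Apply Theorem 10, and Theorem 9 with $f=g=h$, $D_1=X$ and $D_2=Y$. ∎

REMARK 3. Theorem 10 shows that the Lindelöf Σ assumption in Theorems 4, 5 and 6 cannot be weakened to the Lindelöf property in ZFC. We do not know whether PFA implies (M) for Sion functions that are not separately continuous.

We finish with a counterpart of [2, Theorem 10] for real-valued functions. The compactness assumed there is now divided between the space and the index set.

**THEOREM 12.** *Let $(Y\supset D;\Gamma)$ be a countably compact G-convex space and $I$ a Lindelöf Σ-space. Let $f_i,g_i:Y\to\mathbb R$, $i\in I$, be functions such that:*

(i) *$f_i\leqslant g_i$ for all $i\in I$;*

(ii) *$f_i(y)$ is lower semicontinuous in $y$ and upper semicontinuous in $i$;*

(iii) *every convex combination of finitely many $g_i$ is G-quasiconvex;*

(iv) *every such combination is nonpositive at some point of $D$.*

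*Then there is $y_0\in Y$ such that $f_i(y_0)\leqslant0$ for all $i\in I$.*

PROOF: Fix $J\in\langle I\rangle$ and consider the G-convex space $(\Delta_J,J;\Gamma')$, where $\Gamma'(B)=\Delta_B$. For $y\in Y$, $s\in\Delta_J$ and $i\in I$, put
$$G(y,s)=-\sum_{j\in J}s_jg_j(y),\qquad H(y,i)=-f_i(y).$$
By (i)–(iii), the triple $(G|_{D\times\Delta_J},\,G,\,H|_{Y\times J})$ is admissible for the spaces $Y$ and $\Delta_J$, taken in this order. By (iv), $\inf_s\sup_{u\in D}G(u,s)\geqslant0$. Lemma 3 therefore gives
$$\sup_{y\in Y}\min_{i\in J}H(y,i)\geqslant0.$$
This holds for every $J$. The function $H$ is lower semicontinuous on $I$ and satisfies (S) by Remark 1. By Theorem 4 there is $y_0\in Y$ with $H(y_0,i)\geqslant0$ for all $i\in I$. ∎
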